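\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\gen}{\textsf{GEN}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\title{On the Equivalence of Checkable Quantum Advantage and Observable Quantum Advantage in Generative Modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
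Sweke, Seifert, Hangleiter and Eisert used the quantum algorithm for discrete logarithms to show that quantum computers can learn classical generators that classical computers cannot learn. We ask which quantum speedups give such a separation. Assuming that Learning With Errors is classically hard, we construct one class of classically generated distributions that is efficiently quantum learnable, and that is efficiently classically learnable if and only if every quantum circuit can be classically spoofed against all small classical tests. Hence any superpolynomial speedup for an NP search problem, even in the worst case, and any two-message proof of quantumness, gives a separation. Conversely, every separation that an efficient referee can observe rules out such spoofing. We then give an oracle relative to which a separation exists although $\s{PromiseBQP}=\s{PromiseP}$, so that supervised learning and density estimation from classical data admit none. Finally, we show that relative to a random oracle, every quantum learner of classical generators can be simulated with polynomially many classical queries.
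\end{abstract}

\section{Introduction}

In the model of Kearns et al.~\cite{kmrrss}, a generative learner receives samples from an unknown distribution and must return a circuit that samples from nearly the same distribution. Sweke, Seifert, Hangleiter and Eisert (SSHE)~\cite{sshe} asked whether quantum computers help with this task when the source, the data and the returned circuit are all classical. They showed that the answer is yes under the decisional Diffie--Hellman assumption. Their learner recovers a secret key by computing discrete logarithms. They left open whether a separation is possible without this primitive, and whether a near-term device could exhibit one.

Later work has largely changed the setting. There is a cryptographic separation for density estimation~\cite{density}, and there are supervised learning separations based on general functions that are classically hard on average~\cite{gd,yim}. For generative modelling there are separations against shallow classical circuits~\cite{shallow}, and separations for targets whose generators are quantum~\cite{huang,kmd}. Hardness of distribution learning has also been related to quantum cryptography and to sampling advantage~\cite{hhm}. In the fully classical setting of SSHE, the published separations that we know of all rest on a quantum algorithm that computes a uniquely determined secret.

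Many of the newer candidates for quantum advantage have no such secret. The problem of Yamakawa and Zhandry~\cite{yz}, the optimization problems solved by decoded quantum interferometry~\cite{dqi}, and two-message proofs of quantumness~\cite{bkvv,aggm} have exponentially many correct answers, and the quantum algorithm returns a random one. If one answer is used as the key of a distribution, then the learner finds a different answer, and so a different distribution. There is also a second difficulty: the training data must not help a classical algorithm to solve the problem.

Our main result, Theorem~\ref{t:main}, overcomes both difficulties. Say that a \emph{checkable quantum advantage} exists if no efficient classical algorithm can imitate quantum circuits well enough to fool all small classical tests. Under the Learning With Errors (LWE) assumption, we construct a single class which separates quantum from classical learners \emph{if and only if} a checkable advantage exists. The only quantum step of the learner is one run of the circuit that has the advantage. Moreover, if any class at all gives a separation that an efficient referee can observe, then this one does.

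Two further results place generative modelling between decision problems and checkable problems. Theorem~\ref{t:oracle} gives an oracle relative to which a generative separation exists while quantum computers have no superpolynomial advantage for decision problems, supervised learning or density estimation. Theorem~\ref{t:rom} shows that relative to a random oracle there is no generative separation in query complexity, although a checkable advantage exists there~\cite{yz}.

Some points about scope should be made at the outset. LWE is assumed hard only for classical circuits, and our learner does not attack it. The class is cryptographic and is not meant to resemble natural data. Our converse concerns separations that can be observed efficiently, and we do not claim it for all separations. Theorem~\ref{t:oracle} is unconditional, while Theorem~\ref{t:rom} uses a theorem from the recent preprint~\cite{ckt}.

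The main construction uses a feature that SSHE met as an obstacle: a distribution has many generators. Each of our samples is a proof, tied to a random tag, that the generator knows a correct answer. The proofs are statistically independent of that answer, so all correct answers generate essentially the same distribution. Yet a correct answer can be extracted from any efficient classical learner. The cryptographic ingredients are known. They are trapdoor witnesses~\cite{fls}, signatures of knowledge~\cite{cl,groth}, dual-mode proofs~\cite{gos} and homomorphic encryption~\cite{gentry}. The idea that unforgeability makes generators hard to learn goes back to Refs.~\cite{kmrrss,naor}.

Section~\ref{s:defs} gives the definitions and states our question. Section~\ref{s:main} proves the equivalence. Section~\ref{s:oracles} proves the two oracle results, and Section~\ref{s:end} lists open problems.

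\section{Generative Modelling and Checkable Quantum Advantage}\label{s:defs}

We write $\tv$ for total variation distance. A \emph{generator} is a classical circuit with uniformly random inputs, and we identify it with its output distribution. Every bit string is read as the description of some circuit. Quantum circuits use a fixed finite universal gate set. All algorithms are uniform, except for the adversaries in cryptographic assumptions.

\subsection{PAC Learning of Generators}

\begin{definition}[$\gen$-Learnability~\cite{kmrrss,sshe}]
A distribution class is a sequence $\cC=(\cC_n)$ of sets of distributions. It is classically generated if each $D\in\cC_n$ has an exact generator of size $\mathrm{poly}(n)$. It is efficiently classically (quantum) $\gen$-learnable if some classical (quantum) algorithm, given $n,\epsilon,\delta$ and independent samples from any $D\in\cC_n$, runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and outputs, with probability at least $1-\delta$, a generator $G$ with $\tv(G,D)\le\epsilon$.
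\end{definition}

\noindent By a \emph{separation} we mean a classically generated class that is efficiently quantum $\gen$-learnable but not efficiently classically $\gen$-learnable. SSHE also consider a referee who knows the target, supplies the samples and examines the result. We formalize this as follows.

\begin{definition}[Observable Separation]\label{d:observable}
A referee for $\cC$ is a probabilistic polynomial-time algorithm, together with an advice string $a_D$ of length $\mathrm{poly}(n)$ for each $D\in\cC_n$. It receives $a_D$, the list $S$ of training samples and a generator $G$. It is fair if, for some negligible $\nu_0$ and all $D,S,G$, it rejects with probability at most $\tv(G,D)+(|S|+1)\nu_0(n)$.

A classically generated and efficiently quantum $\gen$-learnable class is an observable separation if it has a fair referee and a polynomial $p$ with the following property. Every classical $\mathrm{poly}(n)$-time learner is, for infinitely many $n$, rejected on some $D\in\cC_n$ with probability greater than $1/p(n)$.
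\end{definition}

\noindent An observable separation is a separation, since a classical learner run with $\epsilon=\delta=1/(3p(n))$ would satisfy the referee.

\subsection{Checkable Quantum Advantage}

The next definition is similar in spirit to the game of Ref.~\cite{game}.

\begin{definition}[Checkable Quantum Advantage]\label{d:checkable}
A challenge of size $n$ is a pair $(Q,V)$ of circuits, each described by at most $n$ bits. The quantum circuit $Q$ outputs a classical answer of at most $n$ bits, and the Boolean circuit $V$ accepts or rejects it. A spoofer is a classical probabilistic polynomial-time algorithm $\cA$ such that, for all $n$ and all challenges of size $n$,
\[
\big|\Pr[V(\cA(Q,1^n))=1]-\Pr[V(Q)=1]\big|\le 1/n .
\]
A checkable quantum advantage exists if there is no spoofer.
\end{definition}

\noindent We pad answers and descriptions to $n$ bits. A challenge of size $n$ is also a challenge of every larger size. So a spoofer achieves any inverse polynomial error, and it is enough for it to work for large $n$.

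\begin{observation}\label{o:examples}
Each of the following implies a checkable quantum advantage.
\begin{enumerate}[label=(\roman*)]
\item Some NP search problem, possibly with a promise, can be solved in quantum polynomial time but not in classical probabilistic polynomial time.
\item There is a two-message proof of quantumness with an efficient classical verifier and an inverse polynomial gap between completeness and soundness.
\item $\s{PromiseBQP}\ne\s{PromiseBPP}$.
\end{enumerate}
\end{observation}
\begin{proof}
Let $Q$ be the quantum algorithm with its input fixed. Let $V$ be, respectively, the NP verifier, the verifier's decision with its private coins fixed, or the circuit that reads the output bit. A spoofer would then contradict the assumed classical hardness.
\end{proof}

\noindent Put $\kappa(n)=2^{-n^{1/10}}$, and call a challenge of size $n$ \emph{reliable} if $\Pr[V(Q)=1]\ge1-\kappa(n)$.

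\begin{lemma}\label{l:reliable}
Suppose that a classical probabilistic polynomial-time algorithm $\cA$ satisfies $\Pr[V(\cA(Q,1^n))=1]\ge1-2/n$ for all reliable challenges of sufficiently large size $n$. Then a spoofer exists.
\end{lemma}
\begin{proof}
Let $(Q,V)$ have size $n$. Let $Q'$ run $n^3$ independent copies of $Q$. Let $V'$ accept if the fraction of these answers accepted by $V$ is within $1/(2n)$ of $\Pr[V(Q)=1]$. This needs only two hard-wired integer thresholds. By Hoeffding's inequality, $V'$ rejects $Q'$ with probability at most $2e^{-n/2}$. So for large $n$ the pair $(Q',V')$ is a reliable challenge of size $n^6$. The spoofer runs $\cA(Q',1^{n^6})$ and returns a uniformly random one of the $n^3$ answers. It does not need $V'$, and its error is at most $1/(2n)+2/n^6\le1/n$.
\end{proof}

\begin{question}\label{q:main}
Does every checkable quantum advantage give a separation? Can a separation exist when there is no quantum advantage for decision problems?
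\end{question}

\noindent Two features make the hypothesis in the first part weak.

\medskip\noindent\textbf{(1) Hidden tests:} The spoofer is not given $V$. A test may therefore contain secrets, such as a trapdoor or the correct answer itself, and the samples must not reveal them.

\medskip\noindent\textbf{(2) Worst-case hardness:} We do not assume that hard challenges can be sampled, or that they remain hard for algorithms with advice.

\section{From Checkable Advantage to a Distribution Learning Separation}\label{s:main}

We first recall the cryptography that we need. We then construct the class and reduce the main theorem to three claims, which are proved in Sections~\ref{ss:proofs} and~\ref{ss:converse}.

\subsection{Cryptographic Primitives}

We use the usual form of LWE~\cite{regev} with a subexponential modulus.

\begin{assumption}[LWE]\label{a:lwe}
There is a constant $c>0$ such that the following holds for every modulus $q(k)\le2^{k^c}$. Polynomial-size classical circuits have negligible advantage in distinguishing polynomially many pairs $(a_i,\langle a_i,s\rangle+e_i)$ from uniform. Here $s$ and the $a_i$ are uniform in $\mathbb{Z}_q^k$, and the $e_i$ are discrete Gaussians of parameter at least $2\sqrt k$.
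\end{assumption}

\noindent Below, $n$ is the security parameter and all algorithms are classical and efficient. Computational security is against polynomial-size classical circuits.

\begin{fact}\label{f:crypto}
Under Assumption~\ref{a:lwe}, the following exist.
\begin{enumerate}[label=(P\arabic*)]
\item \textbf{Signatures}~\cite{rompel}. Honest signatures always verify. An adversary with the verification key and a signing oracle signs a new message with only negligible probability.

\item \textbf{Circuit-private levelled homomorphic encryption}~\cite{gentry,gsw}. We need only the following special case. For keys $(\s{pk},\s{sk})$ and a ciphertext $\s{ct}\leftarrow\s{Enc}(\s{pk},V)$ of an $n$-bit circuit description:
\begin{enumerate}[label=(\alph*)]
\item $\s{Dec}(\s{sk},\s{Eval}(\s{pk},\s{ct},w;r))=V(w)$ for all $w\in\{0,1\}^n$ and all coins $r$;
\item $(\s{pk},\s{ct})$ is computationally indistinguishable from $(\s{pk},\s{Enc}(\s{pk},0^n))$;
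\item there is a sampler $\s{Sim}$ such that $\max_{w:V(w)=1}\tv(\s{Eval}(\s{pk},\s{ct},w),\s{Sim}(\s{pk}))$ has negligible expectation, uniformly in $V$.
\end{enumerate}

\item \textbf{Lossy encryption}~\cite{regev,pvw}. There are two computationally indistinguishable kinds of public key $\s{ek}$. An injective key comes with a secret key that, except with negligible probability over the keys, decrypts correctly for all messages and coins. For a lossy key, the largest distance between the encryptions of two messages has negligible expectation.

\item \textbf{Dual-mode non-interactive zero-knowledge proofs for NP}~\cite{ps,www}, as defined in Ref.~\cite{lpww}. There are two computationally indistinguishable kinds of reference string $\s{crs}$. Honest proofs verify except with negligible probability. Except with negligible probability, a binding string admits no accepted proof of a false statement. With a hiding string, proofs are statistically zero-knowledge, even if the statement and witness are chosen after the string.
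\end{enumerate}
\end{fact}

\noindent For (P2) one takes the scheme of Ref.~\cite{gsw} with truncated errors. At the end of evaluation one adds a fresh encryption of zero and a noise term $2^n$ times larger than the accumulated error. The sampler $\s{Sim}$ applies this last step to the noiseless encryption of $1$.

\subsection{A Distribution Class Built from Challenges}

Fix a challenge $(Q,V)$ of size $n$. The \emph{setup} draws homomorphic keys $(\s{pk},\s{sk})$, a ciphertext $\s{ct}\leftarrow\s{Enc}(\s{pk},V)$, signature keys with verification key $\s{vk}$, a lossy key $\s{ek}$ and a hiding string $\s{crs}$. The public parameters are
\[
\pp=(Q,\s{pk},\s{ct},\s{vk},\s{ek},\s{crs}).
\]
We use proofs of the following NP statement about $(\s{pk},\s{ct},\s{vk},\s{ek},t,c,e)$:
\begin{quote}
$(\ast)$ The string $e$ is an encryption under $\s{ek}$ of a triple $(w,r,\sigma)$ such that $c=\s{Eval}(\s{pk},\s{ct},w;r)$, or $\sigma$ is a valid signature of $t$ under $\s{vk}$.
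\end{quote}
For an answer $w$, the generator $G_{\pp,w}$ works as follows.
\begin{enumerate}
\item Draw a uniform tag $t\in\{0,1\}^n$ and coins $r$, and set $c=\s{Eval}(\s{pk},\s{ct},w;r)$.
\item Encrypt $(w,r,0)$ under $\s{ek}$ to obtain $e$, and compute a proof $\pi$ of $(\ast)$.
\item Output $(\pp,t,c,e,\pi)$.
\end{enumerate}
For the analysis we also define $G^{\rm sim}_{\pp}$, which uses the signing key and no answer. It draws $t$ uniformly and $c\leftarrow\s{Sim}(\s{pk})$, encrypts $(0,0,\sigma)$ for a signature $\sigma$ of $t$, and proves $(\ast)$ with this witness.

\begin{lemma}[Independence of the Answer]\label{l:same}
There is a negligible function $\nu$ such that, for every challenge of size $n$,
\[
\E_{\rm setup}\ \max_{w:V(w)=1}\tv(G_{\pp,w},G^{\rm sim}_{\pp})\le\nu(n).
\]
Also, for each fixed $w$, the proof output by $G_{\pp,w}$ fails to verify with probability at most $\nu(n)$, averaged over the setup.
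\end{lemma}
\begin{proof}
Let $\omega(\s{crs})$ be the largest distance between the proof distributions for two witnesses of one statement. An unbounded adversary can find a maximizing pair, request a proof made with a random one of the two witnesses, and guess which with probability $(1+\omega)/2$. Against the zero-knowledge simulator it succeeds with probability $1/2$. Hence $\E\,\omega$ is negligible.

Now couple the two generators one component at a time. The tags have the same law, and (P2c) bounds the error in coupling $c$. Given equal $(t,c)$, both laws of $e$ are mixtures of encryptions under $\s{ek}$, so (P3) bounds the next error. Given equal $(t,c,e)$, both laws of $\pi$ are mixtures of honest proofs of one statement, so the last error is at most $\omega$. None of these bounds depends on $w$. The second assertion is the completeness in (P4).
\end{proof}

Let $\eta=\eta(n)$ be the smallest power of two that is at least $\max\{\sqrt{\nu(n)},\kappa(n)\}$. It is negligible, and we consider only $n$ with $\eta\le1/2$. For $z=(\pp,\s{sk},w,\eta)$, define
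\[
D_z=(1-\eta)\,G_{\pp,w}+\eta\cdot(\text{point mass at }z),
\]
where the two kinds of output are marked and padded to the same length. The rare output $z$ serves to make learning possible when $\epsilon$ or $\delta$ is itself negligible.

Call $z$ \emph{good} for $(Q,V)$ if:
\begin{itemize}
\item $(\pp,\s{sk})$ is a possible outcome of the setup, and $V(w)=1$;
\item $\tv(G_{\pp,w},G_{\pp,w'})\le\eta$ for every $w'$ with $V(w')=1$;
\item the proof output by $G_{\pp,w}$ fails to verify with probability at most $\eta$.
\end{itemize}
Fix an accepted answer $w$. By Lemma~\ref{l:same} and Markov's inequality, the setup gives a good $z$ except with probability $3\nu/\eta\le3\eta$. Our class is
\[
\cU_n=\{D_z : z\text{ is good for some reliable challenge of size }n\}.
\]

The referee for $\cU$ has advice $(\pp,\s{sk})$, which is determined by $D_z$. It draws one output of $G$. It accepts if this output has the form $(\pp,t,c,e,\pi)$, the tag $t$ occurs in no training sample, $\pi$ verifies, and $\s{Dec}(\s{sk},c)=1$. For good $z$, a sample from $D_z$ fails these checks with probability at most $2\eta+|S|2^{-n}$. The referee is therefore fair.

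\begin{claim}\label{c:learn}
The class $\cU$ is classically generated and efficiently quantum $\gen$-learnable. If a spoofer exists, then it is also efficiently classically $\gen$-learnable.
\end{claim}

\begin{claim}\label{c:extract}
For every classical $\mathrm{poly}(n)$-time learner $\cL$ there are a classical probabilistic polynomial-time algorithm $\cA$ and a negligible $\mu$ with the following property. For every challenge $(Q,V)$ of size $n$ and every $w$ with $V(w)=1$,
\[
\Pr[V(\cA(Q,1^n))=1]\ \ge\ \Pr[\text{the referee accepts the output of $\cL$ on }D_z]-\mu(n),
\]
where $z=(\pp,\s{sk},w,\eta)$ comes from a random setup.
\end{claim}

\begin{claim}\label{c:converse}
If a spoofer exists, then no class is an observable separation.
\end{claim}

\noindent These claims give our main result.

\begin{theorem}[Checkable Advantage and Generative Advantage]\label{t:main}
Under Assumption~\ref{a:lwe}, the class $\cU$ is classically generated and efficiently quantum $\gen$-learnable, and the following are equivalent.
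\begin{enumerate}[label=(\alph*)]
\item A checkable quantum advantage exists.
\item $\cU$ is not efficiently classically $\gen$-learnable.
\item $\cU$ is an observable separation.
\item Some class is an observable separation.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (c) fails. Taking $p(n)=n$, some classical learner is rejected with probability at most $1/n$ on all of $\cU_n$, for all large $n$. By Claim~\ref{c:extract}, the algorithm $\cA$ then passes every reliable challenge of large size $n$ with probability at least $1-1/n-3\eta-\mu\ge1-2/n$. Lemma~\ref{l:reliable} gives a spoofer. Thus (a) implies (c), which implies (b) and (d). Finally, (b) implies (a) by Claim~\ref{c:learn}, and (d) implies (a) by Claim~\ref{c:converse}.
\end{proof}

\begin{corollary}
Under Assumption~\ref{a:lwe}, each hypothesis of Observation~\ref{o:examples} makes $\cU$ an observable separation. Suppose moreover that, for some distributions over reliable challenges, every efficient classical algorithm given $Q$ passes $V$ with negligible probability. Then there are distributions over $\cU_n$ on which every classical $\mathrm{poly}(n)$-time learner has expected error $1-\mathrm{negl}(n)$ in total variation distance.
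\end{corollary}
\begin{proof}
Only the last assertion needs proof. Draw a challenge, take any accepted $w$, and run the setup conditioned on $z$ being good. By Claim~\ref{c:extract} the referee accepts with negligible probability. Fairness gives the bound.
\end{proof}

For a concrete example, take a prime $p$ and sets $F_1,\dots,F_{p-1}\subset\mathbb{F}_p$ of size $\lfloor p/2\rfloor$. For large $p$, decoded quantum interferometry efficiently finds a polynomial $P$ of degree at most $p/10$ with $P(i)\in F_i$ for at least $70\%$ of the indices~\cite{dqi}. No efficient classical algorithm for this is known~\cite{dqi,compendium}. If none exists in the worst case, then under LWE there is an observable separation.

\subsection{Quantum Learnability and Classical Hardness}\label{ss:proofs}

\begin{proof}[Proof (Claim~\ref{c:learn})]
An exact generator for $D_z$ can be built efficiently from $z$. Put $\gamma=\min\{\epsilon,\delta\}$. The learner draws $\lceil(2/\gamma)\ln(1/\delta)\rceil$ samples. If one of them is $z$, it outputs the exact generator. Otherwise it reads $\pp$ from a sample, runs $Q$ once to obtain $w'$, and outputs $G_{\pp,w'}$.

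If $\eta\ge\gamma/2$, then $z$ appears with probability at least $1-\delta$. If $\eta<\gamma/2$, then $V(w')=1$ except with probability $\kappa\le\eta<\delta/2$. In that case goodness gives $\tv(G_{\pp,w'},D_z)\le2\eta<\epsilon$.

If a spoofer exists, use it with size parameter $\max\{n,\lceil2/\delta\rceil\}$ in place of $Q$. This adds at most $\delta/2$ to the failure probability in the second case.
\end{proof}

\noindent The learner needs nothing from its quantum device except one accepted answer. So if $\cU$ is restricted to a family of challenges that a noisy or non-universal device can pass, then that device suffices for learning.

\begin{proof}[Proof (Claim~\ref{c:extract})]
Let $\cL$ draw at most $m=\mathrm{poly}(n)$ samples. We modify the experiment in four steps. The reductions receive $(Q,V)$ as advice. Applying them to the worst challenge of each size gives a single negligible bound.

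\medskip\noindent\emph{Step 1: Remove the answer.} Draw the training samples from $G^{\rm sim}_{\pp}$. By Lemma~\ref{l:same}, the acceptance probability changes by at most $m(\eta+\nu)$.

\medskip\noindent\emph{Step 2: Change modes.} Replace $\s{crs}$ by a binding string, and then $\s{ek}$ by an injective key. The whole experiment, including the referee, can be run efficiently given $\s{crs}$ and $\s{ek}$, without any secret belonging to them. By (P3) and (P4), the acceptance probability changes negligibly.

\medskip\noindent\emph{Step 3: Extract an answer.} Let $(\pp,t,c,e,\pi)$ be the output drawn from the learned generator. Decrypt $e$ to obtain $(w',r',\sigma')$, taking $w'=0^n$ if parsing fails. Suppose that the referee accepts. Outside an event of negligible probability, $(\ast)$ is then true and decryption recovers the triple in it. So either $\sigma'$ is a valid signature of $t$, or $c=\s{Eval}(\s{pk},\s{ct},w';r')$.

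The first case has negligible probability by (P1). Indeed, the experiment uses the signing key only to sign the training tags, and $t$ is not one of them. In the second case, (P2a) gives $V(w')=\s{Dec}(\s{sk},c)=1$. Hence $\Pr[V(w')=1]$ is at least the acceptance probability, up to a negligible term.

\medskip\noindent\emph{Step 4: Remove the test.} Drop the referee's checks, so that $\s{sk}$ is no longer used. Replace $\s{ct}$ by an encryption of $0^n$. The event $V(w')=1$ can be tested by a small circuit, so by (P2b) its probability changes negligibly.

\medskip\noindent The last experiment computes $w'$ in polynomial time from $Q$ and $1^n$ alone. We take it as $\cA$.
\end{proof}

\subsection{From Observable Separations to Checkable Advantage}\label{ss:converse}

The converse needs no cryptography.

\begin{proof}[Proof (Claim~\ref{c:converse})]
Take a class with an efficient quantum learner, a fair referee and a polynomial $p$. Run the learner with $\epsilon=\delta=1/(4p(n))$. We may assume that it draws all of its samples $S$ at the start. The rest of its computation is a quantum circuit $Q_S$, efficiently computable from $S$, whose answer describes a generator.

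Once $a_D$, $S$ and the referee's coins are fixed, the referee is a Boolean circuit acting on this answer. Choose a polynomial $n'\ge4p(n)$ that bounds the descriptions of both circuits. A classical learner can draw $S$ and output the spoofer's answer on $(Q_S,1^{n'})$. For every target, it is rejected with probability at most $\epsilon+\delta+1/n'+\mathrm{negl}(n)$. This is at most $1/p(n)$ for large $n$.
\end{proof}

\section{On Generative Modelling Advantage Relative to Oracles}\label{s:oracles}

We now turn to the second part of Question~\ref{q:main}, and then ask whether the structure supplied by LWE can be dropped. In this section learners, generators and referees may all query an oracle.

\subsection{A Separation Without Any Advantage for Decision Problems}

Other learning tasks do need an advantage for decision problems. This follows by postponing the learning until the hypothesis is evaluated, as in Ref.~\cite{gd}.

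\begin{observation}\label{o:median}
If $\s{PromiseBQP}=\s{PromiseP}$, then every Boolean function class that is efficiently quantum PAC learnable from classical examples is efficiently classically PAC learnable, with arbitrary circuits as hypotheses. The same holds for learning a circuit that estimates the probabilities of a distribution in $\ell_1$ distance. Both statements relativize.
\end{observation}
\begin{proof}
In both tasks the loss of $h$ is $\sum_x\lambda(x)|h(x)-F(x)|$, for a target $F$ and weights $\lambda\ge0$. Run the quantum learner with confidence parameter $\delta/10$. With probability at least $1-\delta$ over the data, its output $h$ has loss at most $\epsilon$ with probability at least $9/10$. Fix such data.

Given $x$, binary search with $\s{PromiseBQP}$ queries finds a value $h^*(x)$ such that $h(x)\ge h^*(x)$ and $h(x)\le h^*(x)$ each have probability greater than $1/3$. By hypothesis, a classical circuit for $h^*$ can be built efficiently from the data. For each $x$, with probability at least $1/3-1/10>1/5$, the hypothesis $h$ has loss at most $\epsilon$ and satisfies $|h(x)-F(x)|\ge|h^*(x)-F(x)|$. Summing over $x$ shows that $h^*$ has loss at most $5\epsilon$.
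\end{proof}

\begin{theorem}[A Purely Generative Advantage]\label{t:oracle}
There is a classical oracle relative to which $\s{PromiseBQP}=\s{PromiseP}$ and an observable separation exists. Every classical polynomial-time learner for this class has expected error $1-o(1)$ on every target.
\end{theorem}

\noindent An oracle with this collapse and an advantage for NP search is given in Ref.~\cite{ckt}. It is based on a random oracle, which by Theorem~\ref{t:rom} gives no generative advantage in query complexity. We therefore need a different construction. It hides a set in the Fourier spectrum of a function, as in Ref.~\cite{zhandry}, and adds a recursively defined oracle, as in Ref.~\cite{aik}.

At level $n$, put $M=2^n$, $Z=\{0,1\}^{3n}$ and $N=|Z|=M^3$. Draw the following independently and uniformly:
\begin{itemize}
\item distinct $w_1,\dots,w_M\in Z$, forming a set $W$, and signs $\xi_1,\dots,\xi_M$;
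\item distinct $y_1,\dots,y_M\in Z$, forming a set $Y$, and a function $I:Z\times Z\to[M]$;
\item numbers $u_x\in[-1,1]$ for $x\in Z$.
\end{itemize}
Let
\[
g(x)=\frac1{n\sqrt M}\sum_{i=1}^M\xi_i(-1)^{x\cdot w_i},
\]
and let $\bar g$ be $g$ clipped to $[-1/2,1/2]$. Set $f(x)=1$ if $u_x\le\bar g(x)$, and $f(x)=-1$ otherwise. Set $\s{Gen}(w,r)=y_{I(w,r)}$ for $w\in W$, and $\s{Gen}(w,r)=\bot$ otherwise. The \emph{base oracle} $O_0$ encodes $f$, $\s{Gen}$, and membership in $W$ and $Y$, for all levels.

The full oracle is $O=(O_0,B)$. A quantum oracle circuit $C$ with an $s$-bit description makes at most $s$ queries, each of length at most $s$. Let $p_C$ be its acceptance probability, and draw an independent uniform threshold $\theta_C\in(1/3,2/3)$. Set $B(C)=1$ exactly when $p_C\ge\theta_C$, and store this bit at an address of length greater than $s^2$ and polynomial in $s$. Then $C$ can read $B$ only on shorter circuits, so $B$ is well defined. Clearly $\s{PromiseBQP}^O=\s{PromiseP}^O$.

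We use the hybrid bound of Ref.~\cite{bbbv}. For a $T$-query algorithm, let $q(P)$ be the probability that measuring a uniformly chosen query gives an address in $P$. If two oracles agree outside $P$, then the final states are at distance at most $2T\sqrt{q(P)}$, where $q$ may be computed under either oracle. So the probabilities $p,p'$ of any outcome satisfy
\begin{equation}\label{e:hybrid}
p\le2p'+8T^2q(P).
\end{equation}
We need one consequence, which we call the \emph{guessing bound}. Suppose that $v$ is uniform on at least $N/2$ values, given an oracle $O'$ and the input. Suppose also that $O''$ differs from $O'$ only on a set $P_v$, where the sets $P_v$ are disjoint. By \eqref{e:hybrid}, the algorithm outputs $v$ under $O''$ with average probability at most $20T^2/N$.

\begin{lemma}[New Samples Cannot Be Reproduced]\label{l:collision}
Fix $J\subseteq[M]$. Consider a quantum algorithm that receives $(y_j)_{j\in J}$ and makes $T\ge1$ queries to $O_0$. Let $p(v)$ be the probability, given the oracle and the input, that it outputs $v$. Then
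\[
\E\sum_{i}p(w_i)^2=O(T^2M^{-1/2})
\qquad\text{and}\qquad
\E\sum_{j\notin J}p(y_j)^2=O(T^6M^{-1/2}).
\]
\end{lemma}
\begin{proof}
Fix $i$. Define $f^-$ like $f$, with the same numbers $u_x$, but omit the $i$th term of $g$. Let $p^-$ denote output probabilities when $f$ is replaced by $f^-$. If we also remove $w_i$ from $W$ in the membership and $\s{Gen}$ oracles, then the oracle no longer depends on $w_i$. This removal affects only addresses that name $w_i$. The guessing bound gives $\E\,p^-(w_i)\le20T^2/N$.

Next condition on $f$ and on all random choices other than the $u_x$. This fixes $p$ and $q$. Each $u_x$ is now uniform on an interval of length at least $1/2$, and omitting one term moves $\bar g(x)$ by at most $M^{-1/2}$. So each $x$ lies in $P=\{x:f(x)\ne f^-(x)\}$ with conditional probability at most $2M^{-1/2}$. Multiplying \eqref{e:hybrid} by $p(w_i)$ and averaging gives
\[
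\E\,p(w_i)^2\le40T^2/N+16T^2M^{-1/2}\,\E\,p(w_i).
\]
Summing over $i$ proves the first bound. This argument is valid for every fixed $I$.

Now fix $j\notin J$. We can generate $I$ in two stages. First draw $I^-$ with uniform values in $[M]\setminus\{j\}$. Then change each value to $j$ independently with probability $1/M$. Let $p^-$ and $q^-$ now refer to the oracle that uses $I^-$. That oracle depends on $y_j$ only through one membership bit of $Y$, so $\E\,p^-(y_j)\le20T^2/N$.

Let $P$ be the set of changed pairs in $W\times Z$. Averaging over the changes gives
\[
\E\,q^-(P)^2\le\frac1{M^2}+\frac1M\,\E\sum_i\Big(\sum_r q^-(w_i,r)\Big)^2 .
\]
The last expectation is $O(T^2M^{-1/2})$. This follows from the first bound, applied to the algorithm that measures a random query to $\s{Gen}$ and outputs its first argument. Squaring \eqref{e:hybrid} gives $p(y_j)^2\le8p^-(y_j)+128T^4q^-(P)^2$. Summing over $j$ proves the second bound.
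\end{proof}

\begin{lemma}[Removing $B$]\label{l:remove}
Let $\cA$ make at most $T\ge2$ queries to $O$, each of length at most $T$. There is a quantum algorithm $\cA_\theta$, depending on the thresholds, that makes $2^{\mathrm{polylog}\,T}$ queries to $O_0$ alone. For every $O_0$ and every input, its output satisfies $\E_\theta\,\tv(\cA^O,\cA_\theta^{O_0})=O(1/T)$.
\end{lemma}
\begin{proof}
We remove $B$ in layers. Suppose that the current algorithm makes $t$ queries and reads $B$ only on circuits of length at most $s\le t$. Suppose also that it has no other access to the thresholds of these circuits. The \emph{top layer} consists of those of length greater than $\sqrt{s-1}$. They cannot query one another. Fix $O_0$ and all thresholds outside the top layer. This fixes $p_C$ for each $C$ in the layer.

Put $\gamma=t^{-4}$. Replace each query to the top layer by the following unitary, using fresh ancillas. It runs $\gamma^{-5}$ copies of $C$ coherently, compares the acceptance frequency with $\theta_C$, copies the result and uncomputes. By Hoeffding's inequality, it is within $2e^{-1/\gamma}$ of the true query on all addresses with $|p_C-\theta_C|\ge\gamma^2$.

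To control the other addresses, define $B^\circ$ on the top layer as follows. If $p_C\in[1/3+\gamma,2/3-\gamma]$, set $B^\circ(C)=B(C)$. Otherwise let $B^\circ(C)$ indicate whether $p_C>1/2$. Call $C$ \emph{bad} if $B(C)\ne B^\circ(C)$ or $|p_C-\theta_C|<\gamma^2$. Now condition on all of $B^\circ$. In the first case, $\theta_C$ is uniform on an interval of length at least $\gamma$ with endpoint $p_C$. In the second case, its law is unchanged. In both cases $C$ is bad with probability at most $9\gamma$.

Compare both the old and the new algorithm with the run that uses $B^\circ$. The query weights of that run are fixed by the conditioning. The hybrid bound applies to both comparisons, since the replacement unitary preserves the address. Each expected distance is at most $2t\sqrt{9\gamma}+2te^{-1/\gamma}=O(1/t)$.

The new algorithm makes at most $t(1+2s\gamma^{-5})\le t^{24}$ queries. It satisfies our hypotheses with $(s,t)$ replaced by $(\lfloor\sqrt{s-1}\rfloor,t^{24})$. Starting from $s=t=T$, we reach $s=0$ after $O(\log\log T)$ steps. The final number of queries is $2^{\mathrm{polylog}\,T}$, and the errors sum to $O(1/T)$.
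\end{proof}

\begin{proof}[Proof (Theorem~\ref{t:oracle})]
Use the normalized inner product on $Z$, and write $\hat f$ for the Fourier transform. Call a level \emph{regular} if $\sum_{w\in W}\hat f(w)^2\ge1/(4n^2)$ and each generator $\s{Gen}(w,\cdot)$ with $w\in W$ is within $M^{-1/2}$ of the uniform distribution on $Y$.

By Hoeffding's inequality, clipping occurs with probability at most $2Ne^{-n^2/8}$. When it does not, $\langle f,g\rangle$ has mean $\|g\|^2=n^{-2}$ and variance at most $1/(Nn^2)$. So $\langle f,g\rangle\ge1/(2n^2)$ except with probability $4n^2/N$. Since $\hat g$ is supported on $W$, Cauchy--Schwarz then gives the first condition. The second condition fails with probability at most $N2^Me^{-2M^2}$, by Hoeffding's inequality and a union bound over $w$ and subsets of $[M]$. By Borel--Cantelli, almost surely all large levels are regular.

Let $\cC_n=\{\s{Gen}(w,\cdot):w\in W\}$ at regular levels, and let it be empty otherwise. The quantum learner Fourier samples $f$ until it finds some $w\in W$, which takes $O(n^2\log(2/\delta))$ trials. It then outputs $\s{Gen}(w,\cdot)$. This suffices if $\epsilon\ge2M^{-1/2}$. For smaller $\epsilon$ the support has size $M<4/\epsilon^2$, and the learner outputs an empirical distribution instead.

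The referee draws one output of the generator, and accepts if it lies in $Y$ and is not a training sample. By regularity, this referee is fair.

Fix a classical polynomial-time learner. Give it samples $y_{j_1},\dots,y_{j_m}$ with independent uniform indices, and run its generator once to obtain $v$. Fix all coins and indices, and put $J=\{j_1,\dots,j_m\}$. What remains is a deterministic algorithm with at most $T$ queries of length at most $T$, for some polynomial $T\ge n^3$. Let $p$ be the output distribution of its simulation from Lemma~\ref{l:remove}. Then $\E[1-p(v)]=O(1/T)$.

The thresholds are independent of $O_0$, so Lemma~\ref{l:collision} applies for each value of them. Since $1\le p(v)^2+2(1-p(v))$,
\[
\Pr\big[v\in\{y_j:j\notin J\}\big]\le\E\sum_{j\notin J}p(y_j)^2+O(1/T)=O(n^{-3}).
\]
Average over the coins and indices. By Markov's inequality and Borel--Cantelli, for almost every oracle the referee accepts with probability at most $1/n$ for all large $n$. Using samples from any $D\in\cC_n$ changes this by at most $mM^{-1/2}$. There are countably many learners, so one oracle works for all of them. The bound on the error follows from fairness.
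\end{proof}

\subsection{No Query Separation Relative to a Random Oracle}

Let $H:\{0,1\}^\ell\to\{0,1\}$ be uniformly random. We now count only queries to $H$ and allow unlimited other computation. In this model one-way functions exist, and so does a checkable quantum advantage~\cite{yz}. Nevertheless, the conclusion of Theorem~\ref{t:main} fails.

\begin{theorem}[Classical Simulation of Quantum $\gen$-Learners]\label{t:rom}
Let $\ell\le T$. Let $\mathcal Q$ be a quantum algorithm that receives $T$ bits of data $S$ and makes $T$ queries to $H$. Suppose that it outputs a $T$-bit description of a generator that makes at most $T$ queries. For all $\gamma,\beta\in(0,1/2)$ there is a classical randomized algorithm $\cL$, with query complexity and output size $\mathrm{poly}(T,1/\gamma,\log(1/\beta))$, such that the following holds. For all but a $\beta$ fraction of $H$, for every $S$ and every distribution $D$,
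\begin{equation}\label{e:rom}
\E_{G\leftarrow\cL^H(S)}\,\tv(G^H,D)\le5\,\E_{G\leftarrow\mathcal Q^H(S)}\,\tv(G^H,D)+\gamma .
\end{equation}
\end{theorem}

\noindent The target may depend on $H$ in any way. Averaging over $S$ and applying Markov's inequality turns a quantum PAC learner into a classical one with polynomially many samples and queries.

We use the following strengthening of the Aaronson--Ambainis simulation conjecture~\cite{aa}.

\begin{fact}[{\cite[Theorems 1.2 and 7.1]{ckt}}]\label{f:aa}
Let $\alpha,\zeta\in(0,1/2)$. For every $q$-query quantum algorithm there is a deterministic algorithm with $\mathrm{poly}(q,1/\alpha,\log(1/\zeta))$ queries that estimates its acceptance probability within $\alpha$, on all but a $\zeta$ fraction of oracles.
\end{fact}

\noindent This does not let us sample the output of $\mathcal Q$, which may contain a solution to the problem of Ref.~\cite{yz}. Instead we estimate random one-bit summaries of the \emph{distribution} that this output generates, and fit a new generator to them. We also learn frequently queried addresses, in the style of Ref.~\cite{ir}. Two standard tools are needed.
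\begin{itemize}
\item \emph{Correlated sampling}~\cite{holenstein}. Using shared randomness, one can sample from every distribution on a finite set so that the samples for $P$ and $P'$ differ with probability at most $2\tv(P,P')$. Applying a random Boolean function to the sample gives a random map $b$ with
\begin{equation}\label{e:hash}
\tfrac12\tv(P,P')\le\Pr[b(P)\ne b(P')]\le\tv(P,P').
\end{equation}
\item \emph{Multiplicative weights}~\cite{ahk}. Given $K$ candidates and $R$ rounds of losses in $[0,1]$, this rule chooses a distribution over candidates before each round. Its average expected loss exceeds that of any fixed candidate by $O(\sqrt{(\ln K)/R})$.
\end{itemize}

The last ingredient handles correlations between the data and the oracle. Suppose that a string $\Lambda$ and $H$ have a joint law with density at most $e^\Delta$ relative to the uniform law. We call these the \emph{real} and \emph{reference} laws. A \emph{view} $\Omega$ consists of $\Lambda$ and the record of a classical randomized computation that starts from $\Lambda$ and queries $H$. Let $U_\Omega$ be uniform over the oracles consistent with this record. Under the reference law, $U_\Omega$ is the conditional law of $H$ given $\Omega$. The next lemma uses Marton's coupling~\cite{marton}.

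\begin{lemma}[Resampling the Unseen Part of the Oracle]\label{l:marton}
Under the real law, there is a random oracle $H'$ whose law given $\Omega$ is $U_\Omega$, with the following property. Suppose that the recorded computation includes $k$ fresh runs of a generator $G^H$ with at most $T$ queries. Then a further independent run of $G^H$ queries an address where $H$ and $H'$ differ with probability at most $\sqrt{2\Delta T/k}$.
\end{lemma}
\begin{proof}
Order the unqueried addresses, and put $h_j=\Pr[H_j=1\mid\Omega,H_{<j}]$. When $H_j$ takes its more likely value, flip it with probability $1-1/(2\max\{h_j,1-h_j\})$. The resulting bit $H'_j$ is uniform given $\Omega$ and all earlier bits and flips. So $H'$ has the required law.

The probability $\phi_j=\Pr[H'_j\ne H_j\mid H,\Omega]$ is at most $2|h_j-1/2|$. The relative entropy between the real and reference laws of $(H,\Omega)$ is at most $\Delta$. Pinsker's inequality and the chain rule therefore give $\E\sum_j\phi_j^2\le2\Delta$.

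Let $a_j$ be the probability that $G^H$ queries $j$. The $k$ recorded runs all miss $j$ with probability $(1-a_j)^k$, and $\sum_ja_j^2(1-a_j)^k\le T/k$. The probability in question is at most $\E\sum_{j\text{ unqueried}}a_j\phi_j$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{t:rom})]
It suffices to prove \eqref{e:rom} with additive error $O(\gamma)$. Put
\[
\Delta=3T+\ln(1/\beta),\qquad k=\lceil2\Delta T/\gamma^2\rceil,\qquad\theta=\gamma/(kT),\qquad R=\lceil kT^2/\gamma^2\rceil .
\]
A \emph{candidate} is a generator of the kind output by $\mathcal Q$, together with a table of at most $kT$ oracle values. It answers queries from the table when possible, and otherwise asks its oracle. There are $\exp(O(kT^2))$ candidates. Given $G\leftarrow\mathcal Q^H(S)$, let $\hat G=(G,\tau)$, where $\tau$ records the queries and answers of $k$ runs of $G^H$.

\medskip\noindent\emph{The algorithm.} All estimates below are made by Fact~\ref{f:aa}, to accuracy $\theta/(4T)$, with the oracle values already seen hard-wired. Its parameter $\zeta$ is $\gamma e^{-\Delta}$ divided by the maximum number of estimates.

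First, $\cL$ queries every address that is read with probability at least $\theta$ by one run of $G^H$, for $G\leftarrow\mathcal Q^H(S)$. It finds these addresses one bit at a time. For a prefix, it estimates the probability that a random one of the $T$ query slots holds an address with that prefix. It keeps the prefix if the estimate is at least $\theta/(2T)$. If the estimates are accurate, then all required prefixes survive and at most $4T/\theta$ are kept at each length. If more are kept, it abandons this stage.

Next, $\cL$ runs multiplicative weights on the candidates. Let $\rho_i$ be the table of all values it has queried before round $i$. Round $i$ is as follows.
\begin{enumerate}
\item Draw a candidate $C_i$ from the current distribution, and run $C_i^H$ $k$ times.
\item Independently draw a uniform oracle $H_i$ consistent with $\rho_i$, and a map $b_i$ as in \eqref{e:hash}.
\item Obtain an estimate $\tilde p_i\in[0,1]$ of $p_i=\Pr_{\hat G}[b_i(\hat G^{H_i})=1]$. Since $H_i$ and $b_i$ are known, $p_i$ is the acceptance probability of a quantum algorithm with $(k+1)T$ queries to $H$.
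\item Give each candidate $C$ the loss $|b_i(C^{H_i})-\tilde p_i|$.
\end{enumerate}
Finally, $\cL$ outputs $C_i$ for a uniform $i\in[R]$. Its query complexity and output size are as claimed.

\medskip\noindent\emph{Reduction to an average.} Take any set of oracles of density at least $\beta$, and any assignment $H\mapsto(S,D)$ on it. It is enough to prove \eqref{e:rom} on average over this set, because we could otherwise take the set of violating oracles.

Draw $H$ from the set, and draw two independent copies $\hat G_1=(G_1,\tau_1)$ and $\hat G_2=(G_2,\tau_2)$ of $\hat G$. Put $\epsilon=\E\,\tv(G_1^H,D)$ and $\Lambda=(S,G_1,G_2)$. The law of $(H,\Lambda)$ has density at most $e^\Delta$. Under the reference law, the unseen bits are uniform before each estimate, so some estimate fails with probability at most $\gamma e^{-\Delta}$. Under the real law, all estimates are therefore accurate except with probability $\gamma$.

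Write $d_i(C,C')=\tv(C^{H_i},C'^{H_i})$. From now on, expectations include a uniform choice of $i$.

\medskip\noindent\emph{Step 1: The regret bound.} If $\tilde p_i$ is replaced by $p_i$, then the loss of $C$ becomes the probability over $\hat G_1$ that $b_i(C^{H_i})\ne b_i(\hat G_1^{H_i})$. This changes expected losses by $O(\gamma)$. Given $H$ and the earlier rounds, the new loss function is independent of the draw of $C_i$. Apply the regret bound with comparison candidate $\hat G_2$, and use both sides of \eqref{e:hash}. This gives
\begin{equation}\label{e:one}
\E\,d_i(C_i,\hat G_1)\le2\,\E\,d_i(\hat G_2,\hat G_1)+O(\gamma).
\end{equation}

\medskip\noindent\emph{Step 2: From $H$ to $H_i$.} Apply Lemma~\ref{l:marton} to the view consisting of $\Lambda,\tau_1,\tau_2$ and the history of $\cL$ before round $i$. Obtain $H''$ from $H'$ by resampling the addresses that are in $\tau_1$ or $\tau_2$ but not in $\rho_i$. Given the view, $H''$ has the law of $H_i$.

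Runs of $G_1^H$ and $\hat G_1^{H''}$ with the same coins agree unless the former queries an address where $H\ne H'$, or an address in $\tau_2\setminus\rho_i$. The first event has probability at most $\gamma$. For the second, note that $G_1$ is independent of $(\tau_2,\rho_i)$ given $H$. When the estimates are accurate, each address outside $\rho_i$ is read with probability less than $\theta$. So the second event has probability at most $\theta kT+\gamma=2\gamma$. The same bounds hold for $G_2$, and hence
\begin{equation}\label{e:two}
\E\,d_i(\hat G_2,\hat G_1)\le\E\,\tv(G_2^H,G_1^H)+6\gamma\le2\epsilon+6\gamma .
\end{equation}

\medskip\noindent\emph{Step 3: From $H_i$ back to $H$.} Let $\Omega_i$ consist of $\Lambda$, $\tau_1$ and the history of $\cL$ up to and including the draw of $C_i$. Let $\Omega_i^+$ also contain the $k$ runs of $C_i$. Apply Lemma~\ref{l:marton} to $\Omega_i^+$, and obtain $H''$ from $H'$ by resampling $\tau_1\setminus\rho_i$.

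We have $\hat G_1^{H''}=G_1^{H'}$, which is within $\gamma$ of $G_1^H$ in expectation. Runs of $C_i^H$ and $C_i^{H''}$ agree unless the former queries an address where $H\ne H'$, or an address in $\tau_1\setminus\rho_i$. The first event has probability at most $\gamma$. Whenever the second occurs in the first run of a round, a new address of $\tau_1$ enters the table of $\cL$. This can happen in at most $kT$ rounds, so its average probability is at most $kT/R\le\gamma$.

It remains to compare the laws of $H''$ and $H_i$ given $\Omega_i$. They would be equal if the record of the $k$ runs had its reference law given $\Omega_i$. Let $\Delta_i$ be the expected relative entropy between the real and reference conditional laws of this record. The views $\Omega_1,\Omega_1^+,\Omega_2,\dots$ are nested, so the chain rule gives $\sum_i\Delta_i\le\Delta$. By the inequalities of Pinsker and Jensen, $(\Omega_i,H'')$ and $(\Omega_i,H_i)$ are at average distance at most $\sqrt{\Delta/R}\le\gamma$. Altogether,
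\begin{equation}\label{e:three}
\E\,\tv(C_i^H,G_1^H)\le\E\,d_i(C_i,\hat G_1)+4\gamma .
\end{equation}

Combining \eqref{e:one}, \eqref{e:two} and \eqref{e:three} gives $\E\,\tv(C_i^H,G_1^H)\le4\epsilon+O(\gamma)$. By the triangle inequality, $\E\,\tv(C_i^H,D)\le5\epsilon+O(\gamma)$.
\end{proof}

\noindent There is no conflict with Theorem~\ref{t:main}, whose construction evaluates the code of the test under encryption. Suppose that the random oracle of Ref.~\cite{yz} is replaced by a concrete hash function for which the problem remains quantumly easy and classically hard. Then Theorem~\ref{t:main} applies and gives a separation.

\section{Discussion and Conclusion}\label{s:end}

Under LWE, an observable quantum advantage in learning classical generators exists exactly when a checkable quantum advantage exists. The discrete logarithm in the separation of SSHE can thus be replaced by any problem whose answers a small classical circuit can check, even if the answers are not unique and the check is secret. Relative to oracles, such a learning advantage does not require an advantage for decision problems, and an unstructured search advantage is not enough to produce one. Several questions remain.

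\begin{enumerate}
\item Does every separation imply an observable one? Closeness in total variation distance may be hard to test even for a referee who knows the target, so Claim~\ref{c:converse} does not cover all separations.

\item Can LWE be replaced by one-way functions in Theorem~\ref{t:main}? Theorem~\ref{t:rom} indicates that a proof could not treat both the function and the test as black boxes.

\item Our learner asks no more of a quantum device than passing one classically checkable test, but its classical processing is far from practical. Is there a simpler class for a specific problem, such as polynomial intersection, in which all solutions generate the same distribution?

\item Theorem~\ref{t:rom} bounds queries and not time. Under which collapses of unrelativized complexity classes can its simulation be made efficient?
\end{enumerate}

\end{document}
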